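# The Limits of Sparse Inequalities for the Multilinear Polytope of β-Acyclic Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running intersection inequalities describe the multilinear polytope of kite-free β-acyclic hypergraphs. We determine how well these inequalities, and sparse inequalities in general, approximate this polytope when kites are allowed. Errors are measured relative to the range of the objective function, in the worst case over β-acyclic hypergraphs of rank at most $r$. The running intersection relaxation has error $(1-o(1))r$. For each fixed $r\ge7$, the relaxation given by all valid inequalities in the original variables with at most $k$ nonzero coefficients has error $\Theta((\log k)^{-1/(r-3)})$. Hence, for such $r$, the number of nonzero coefficients needed to guarantee a small error $\varepsilon$ is $2^{\Theta(\varepsilon^{-(r-3)})}$, although four are known to suffice for an exact extended formulation.

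**Keywords:** multilinear polytope • running intersection inequalities • hypergraph acyclicity • sparse cutting planes • lower bounds

## 1. Introduction

### 1.1. Multilinear Polytopes and Sparse Inequalities

Let $G=(V,E)$ be a hypergraph whose edges have at least two nodes. Its *rank* is the largest size of an edge, and its *multilinear polytope* is

$$\mathrm{MP}_G:=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$

Linear optimization over $\mathrm{MP}_G$ amounts to optimizing a binary polynomial whose nonlinear monomials are given by $E$.

Explicit descriptions of $\mathrm{MP}_G$ have been found for increasingly general acyclic hypergraphs. The standard linearization suffices for forests (Padberg [13]) and for Berge-acyclic hypergraphs [3, 4]. Flower inequalities give the $\gamma$-acyclic case [4]. Del Pia and Khajavirad [5] introduced the running intersection relaxation $\mathrm{MP}^{\mathrm{RI}}_G$ and proved that it is exact for β-acyclic hypergraphs with no *kite*. A kite consists of three edges with $|e_0\cap e_1\cap e_2|\ge2$ such that $e_0\cap e_1$ and $e_0\cap e_2$ are incomparable.

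A guiding aim of [5] is to use only sparse inequalities, since dense ones are costly for solvers. The same authors later showed that, for general β-acyclic hypergraphs, facet-defining inequalities can have $|E|$ nonzero coefficients, whereas there is a compact extended formulation with at most four per inequality [6]. The existence of dense facets does not tell us how much is lost by omitting them. It leaves open whether running intersection inequalities, or another sparse family, are nearly exact on all β-acyclic hypergraphs.

### 1.2. Our Contribution

For a polytope $R\supseteq\mathrm{MP}_G$, let $\operatorname{gap}(R)$ be the least $\gamma\ge0$ such that

$$\max_{R}cz-\max_{\mathrm{MP}_G}cz\ \le\ \gamma\Big(\max_{\mathrm{MP}_G}cz-\min_{\mathrm{MP}_G}cz\Big)\qquad\text{for all }c.$$

We first show that the worst gap of $\mathrm{MP}^{\mathrm{RI}}_G$ over β-acyclic hypergraphs of rank at most $r$ lies between $r-4\sqrt r$ and $r-1$ (Theorem 1). The upper bound uses only inequalities with at most two variables, so the other running intersection inequalities do not improve the leading term.

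Our main result covers all sparse families at once. Following Dey et al. [9], we call an inequality *$k$-sparse* if at most $k$ variables have a nonzero coefficient. Let $\mathrm{MP}^k_G$ be the polytope defined by all $k$-sparse inequalities valid for $\mathrm{MP}_G$. Let $\gamma(r,k)$ be the supremum of $\operatorname{gap}(\mathrm{MP}^k_G)$ over β-acyclic hypergraphs of rank at most $r$. For $r\ge7$ and $k\ge2$, we prove (Theorem 2)

$$\frac{2^{-14}\,r^{-4}}{(\log k)^{1/(r-3)}}\ \le\ \gamma(r,k)\ \le\ \frac{36\,r^4}{(\log k)^{1/(r-3)}}. \tag{1}$$

Logarithms are in base two. For ranks four, five and six we prove only the upper bound.

The lower bound applies, for example, to the spanning-tree inequalities of Dettori and Di Gregorio [8] with a bounded number of edges, and to any future family of bounded support. The closest earlier results are the dense facets of [6] and the bounds of [9] for general polytopes. To our knowledge, the dependence of $\gamma(r,k)$ on $k$ had not been bounded quantitatively in either direction.

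### 1.3. Organization

Section 2 collects our tools and treats the running intersection relaxation. Section 3 derives (1) from two propositions. Section 4 relates the result to treewidth, and Section 5 proves the two propositions.

## 2. The Gap of the Running Intersection Relaxation

We write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$. We identify nodes with singletons and set $z_\emptyset:=1$.

### 2.1. Saturated Families

Given an ordering $v_1<\dots<v_n$ of $V$, the *traces at* a node $x$ are the sets $\{v\in e:v\le x\}$ for the edges $e\ni x$. The ordering is *nested* if the traces at each node are totally ordered by inclusion. A hypergraph is β-acyclic if and only if it has a nested ordering (Duris [10]).

A *saturated family* $F$ consists of $\emptyset$ and, for each node $x=v_i$, the sets $D_j(x)+x$ for $0\le j<i$. Here

$$\emptyset=D_0(x)\subset D_1(x)\subset\dots\subset D_{i-1}(x)=\{v_1,\dots,v_{i-1}\}$$

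are members of $F$ with $|D_j(x)|=j$. The $j$ smallest nodes of a member again form a member. A member is determined by its size and its largest node, so a set of at most $r$ nodes contains at most $\binom r2$ members of size at least two. We write $F_r$ for the members of size at most $r$.

The next lemma is a form of the structure theory of Anstee [1] and Lehel [12].

**Lemma 1.** *The edge set of a β-acyclic hypergraph is contained in a saturated family.*

**Proof.** Let $S\subsetneq S'=D_j(x)+x$ be members of a saturated family. If $x\notin S$, then $S\subseteq D_j(x)$, and otherwise $S\subseteq D_{j-1}(x)+x$. Hence every chain of members can be refined to one in which consecutive sizes differ by one.

Take a nested ordering. By induction, there is a saturated family on $U=\{v_1,\dots,v_{i-1}\}$ containing all sets $e\cap U$. The sets $e\cap U$ with $v_i\in e$, together with $\emptyset$ and $U$, form a chain. Refine it to obtain the sets $D_j(v_i)$. □

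For $S=D_j(x)+x$ with $j\ge1$, put $S^0:=D_{j-1}(x)$, $S^1:=D_{j-1}(x)+x$ and $S^2:=D_j(x)$. The *local inequalities* of $S$ are

$$z_S\ge0,\qquad z_{S^1}-z_S\ge0,\qquad z_{S^2}-z_S\ge0,\qquad \Delta_S(z):=z_{S^0}-z_{S^1}-z_{S^2}+z_S\ge0. \tag{2}$$

At a binary point, $\Delta_S$ equals one if all nodes of $S^0$ are one and both nodes of $S\setminus S^0$ are zero. It equals zero otherwise.

An *ideal* is a subfamily $I\subseteq F$ such that every member of $F$ contained in a member of $I$ belongs to $I$. The following is a version of the extended formulation of [6].

**Lemma 2.** *Let $I$ be an ideal containing all singletons. The multilinear polytope of $(V,\{S\in I:|S|\ge2\})$ is defined by $0\le z_v\le1$ for $v\in V$ and by (2) for $S\in I$ with $|S|\ge2$.*

**Proof.** Validity is clear. Given a solution $z$, we assign random binary values to the nodes in increasing order, so that each $S\in I$ is all ones with probability $z_S$.

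At node $x$, write $D_j=D_j(x)$ and let $l$ be largest with $D_l+x\in I$. Let $J$ be the largest $j\le l$ such that $D_j$ is all ones. For $j<l$, the event $J=j$ has probability $z_{D_j}-z_{D_{j+1}}$. Set $x$ to one on a part of it of probability $z_{D_j+x}-z_{D_{j+1}+x}$. The event $J=l$ has probability $z_{D_l}$. Set $x$ to one on a part of it of probability $z_{D_l+x}$. Set $x$ to zero elsewhere.

The inequalities guarantee that these parts exist. The probabilities telescope to the required values. □

### 2.2. Gap and Distance

By comparing support functions, $\operatorname{gap}(R)\le\gamma$ if and only if

$$R\subseteq(1+\gamma)\,\mathrm{MP}_G-\gamma\,\mathrm{MP}_G. \tag{3}$$

Define $\operatorname{dist}(R):=\max_{z\in R}\min_{\hat z\in\mathrm{MP}_G}\|z-\hat z\|_\infty$.

**Lemma 3.** *If $G$ is β-acyclic of rank at most $r$, where $r\ge2$, then $\operatorname{dist}(R)\le\operatorname{gap}(R)\le12r^2\operatorname{dist}(R)$.*

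**Proof.** The first inequality follows from (3). For the second, assume $\gamma:=12r^2\operatorname{dist}(R)>0$, and take a saturated family $F\supseteq E$. Write $z\in R$ as $\hat z+g$ with $\hat z\in\mathrm{MP}_G$ and $\|g\|_\infty\le\operatorname{dist}(R)$. Extend $g$ by zeros to $F_r$.

The point $z^\circ_S:=(1-1/r)^{|S|}$ satisfies each inequality of Lemma 2 for $F_r$ with slack at least $1/(3r^2)$. Thus $z^\circ+g/\gamma$ satisfies them too, and both points project into $\mathrm{MP}_G$. On $V\cup E$ we have $z=\hat z+\gamma(z^\circ+g/\gamma)-\gamma z^\circ$, which gives (3). □

### 2.3. Running Intersection Inequalities

We recall the inequalities of [5] in the variables $y=1-z$. Take a *center* $e_0\in E$ and *neighbors* $e_1,\dots,e_m\in E$ that meet it. Suppose that, for each $i\ge2$, the set $e_0\cap e_i\cap(e_1\cup\dots\cup e_{i-1})$ lies in a single earlier neighbor. Whenever this set is nonempty, choose a node $u_i$ in it. The running intersection inequality is

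$$y_{e_0}\le\sum_{i=1}^m y_{e_i}-\sum_{i:\,u_i\text{ is chosen}}y_{u_i}+\sum_{v\in e_0\setminus(e_1\cup\dots\cup e_m)}y_v. \tag{4}$$

The polytope $\mathrm{MP}^{\mathrm{RI}}_G$ is defined by these inequalities, including those with $m=0$, together with $0\le z\le1$ and $z_e\le z_v$ for $v\in e$.

By [5, Proposition 3], it suffices to keep those inequalities (4) in which the sets $e_0\cap e_i$ are incomparable and have size at least two. Each of these sets then contributes a new node, so $m\le r-1$ when the rank is at most $r$. Consequently $\mathrm{MP}^{2r}_G\subseteq\mathrm{MP}^{\mathrm{RI}}_G$.

**Theorem 1.** *Every β-acyclic hypergraph $G$ of rank at most $r$, where $r\ge2$, satisfies $\operatorname{gap}(\mathrm{MP}^{\mathrm{RI}}_G)\le r-1$. For each $r>16$, some β-acyclic hypergraph $G$ of rank $r$ satisfies $\operatorname{gap}(\mathrm{MP}^{\mathrm{RI}}_G)\ge r-4\sqrt r$.*

**Proof.** *Upper bound.* Let $z\in\mathrm{MP}^{\mathrm{RI}}_G$. We use only that $0\le z\le1$ and that $z_e\le z_p$ whenever $p\in V\cup E$ is contained in $e$.

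Take a saturated family $F\supseteq E$. For nonempty $S\in F_r$, put $z_S:=\max\{z_p:S\subseteq p\in V\cup E\}$, where an empty maximum is zero. This extension is nonincreasing under inclusion. It is therefore a convex combination of indicator vectors $\chi$ of ideals $I\subseteq F_r$ containing $\emptyset$. It suffices to show that each $\chi$ projects into $r\,\mathrm{MP}_G-(r-1)\mathrm{MP}_G$.

Call $S\in F_r$ *bad* if $S\notin I$ and $S^1,S^2\in I$. The only local inequalities violated by $\chi$ are $\Delta_S\ge0$ for bad $S$, where $\Delta_S(\chi)=-1$. Each node is the largest node of at most one bad set.

Color the nodes in increasing order with $r-1$ colors, keeping the colors distinct within every member of $I$ of size at most $r-1$. If $x$ is the largest node of a bad set $S$, give it the color of the node in $S^2\setminus S^0$. This is allowed because $S^2$ has distinct colors and all members of $I$ with largest node $x$ lie in $S^1$. For any other $x$, at most $r-2$ colors are forbidden.

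For each color, take the binary point whose zero nodes are exactly the nodes of that color. Let $z'$ be the average of these $r-1$ points. Then $\Delta_S(z')\ge1/(r-1)$ for bad $S$, so $z'':=(\chi+(r-1)z')/r$ satisfies the system of Lemma 2. Finally, $\chi=rz''-(r-1)z'$.

*Lower bound.* Put $q:=\lfloor\sqrt r\rfloor$ and $s:=r-2q\ge2$. For $1\le i\le s+1$ and $0\le j\le2q-1$, take the edges

$$P_{ij}:=\{v_i,\dots,v_{i+s-1}\}\cup\{b_{i1},\dots,b_{ij}\},\qquad Q_{ij}:=P_{ij}+v_{i+s}.$$

The rank is $r$. Listing the $v_i$ in order and then the $b_{ij}$ lexicographically gives a nested ordering. With $\eta:=1/(q+2)$, define $z=1-y$ by

$$y_v=\eta\ \ (v\in V),\qquad y_{P_{ij}}=\eta(2+\lfloor j/2\rfloor),\qquad y_{Q_{ij}}=\eta(2+\lceil j/2\rceil).$$

To see that $z\in\mathrm{MP}^{\mathrm{RI}}_G$, only (4) needs checking. Let the center be $P_{ij}$ or $Q_{ij}$. If $m=0$, the right-hand side is at least $\eta(2+j)$.

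Otherwise, let $e$ be a neighbor containing the largest number $l$ of the nodes $b_{i1},b_{i2},\dots$. Let $u$ be the number of nodes of the center that lie in no neighbor. Every edge has $y$-value at least $2\eta$, so the right-hand side of (4) is at least $y_e+\eta(m-1+u)$. Also $y_e\ge\eta(2+\lfloor l/2\rfloor)$. There are three cases.

- If $l>j$, then $y_e\ge y_{e_0}$.
- If $l<j$, then $u\ge j-l$ and $\lfloor l/2\rfloor+j-l\ge\lceil j/2\rceil$.
- If $l=j$, then $y_e\ge y_{e_0}-\eta$. This suffices unless $m=1$ and $u=0$, in which case $e\supseteq e_0$ and $y_e\ge y_{e_0}$.

Now consider the objective

$$-\sum_{i=1}^{s+1}\ \sum_{j\text{ odd}}\big(z_{P_{i,j-1}}-z_{P_{ij}}-z_{Q_{i,j-1}}+z_{Q_{ij}}\big).$$

At a binary point, the term in parentheses indicates that $P_{i,j-1}$ is all ones and that $b_{ij}$ and $v_{i+s}$ are zero. These events are mutually exclusive. Hence the objective has maximum $0$ and minimum $-1$ on $\mathrm{MP}_G$. At $z$ its value is

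$$(s+1)q\eta=(r-2q+1)\Big(1-\frac2{q+2}\Big)\ge r-4\sqrt r.\qquad\square$$

## 3. The Gap of Sparse Relaxations

**Theorem 2.** *Let $k\ge2$ and $r\ge4$, and put $\lambda:=(\log k)^{1/(r-3)}$.*

(i) *Every β-acyclic hypergraph $G$ of rank at most $r$ satisfies $\operatorname{gap}(\mathrm{MP}^k_G)\le36r^4/\lambda$.*

(ii) *If $r\ge7$, some β-acyclic hypergraph $G$ of rank $r$ satisfies $\operatorname{gap}(\mathrm{MP}^k_G)\ge2^{-14}r^{-4}/\lambda$. For fixed $r$, the size of $G$ is polynomial in $k$.*

Solving for $k$ gives the following.

**Corollary 1.** *Let $r\ge7$ and $0<\varepsilon<2^{-14}r^{-4}$. The least $k$ with $\gamma(r,k)\le\varepsilon$ satisfies*

$$\big(2^{-14}r^{-4}/\varepsilon\big)^{r-3}\le\log k\le\big(36r^4/\varepsilon\big)^{r-3}+1.$$

*In particular, guaranteeing a gap of at most $2^{-15}r^{-4}$ requires $k\ge2^{2^{r-3}}$.*

### 3.1. The Upper Bound

We use shifting, in the manner of Baker [2]. Fix a saturated family $F\supseteq E$. For a member $S=D_{j-1}(x)+x$ other than $\{v_1,\dots,v_j\}$, put $\pi(S):=D_j(x)$. This member has the same size as $S$, and its largest node is smaller. The *depth* of $S$ is the number of applications of $\pi$ needed to reach $\{v_1,\dots,v_j\}$.

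Let $L\ge1$ be an integer and $\rho$ a residue modulo $L$. A member $S$ is *cut* if $2\le|S|\le r-2$ and its depth is congruent to $\rho$. Let $E_\rho$ consist of the edges that contain no cut member.

**Proposition 1.** *If $G$ is β-acyclic of rank at most $r$, where $r\ge4$, then the multilinear polytope of $(V,E_\rho)$ is defined by $2^{(r-1)L^{r-3}}$-sparse inequalities.*

The proof is in Section 5.1.

**Proof of Theorem 2(i).** By Lemma 3, it suffices to show that $\operatorname{dist}(\mathrm{MP}^k_G)\le3r^2/\lambda$. This is trivial for $\lambda<3$. Otherwise put $L:=\lfloor\lambda/3\rfloor\ge\lambda/6$, so that $(r-1)L^{r-3}\le(3L)^{r-3}\le\log k$.

Let $z\in\mathrm{MP}^k_G$. By Proposition 1, its restriction to $V\cup E_\rho$ lies in the multilinear polytope of $(V,E_\rho)$. This restriction therefore extends to a point $z^\rho\in\mathrm{MP}_G$. Each edge is missing from at most $\binom r2$ of the $L$ sets $E_\rho$. Hence the average of the points $z^\rho$ is within $r^2/(2L)\le3r^2/\lambda$ of $z$ in every coordinate. □

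### 3.2. Towers

For the lower bound, we first build a system of linear equations. Each small subsystem has a bounded solution, while the whole system has no bounded approximate solution.

Fix $N\ge1$. A *0-tower* is a complete binary tree of depth $N$, whose vertices are the *terminals of level 0*. Each nonleaf vertex defines a *cell* $t$. We denote this vertex by $x_t$ and its children by $x'_t$ and $x''_t$.

For $j\ge1$, a *$j$-tower* is built on a rooted tree with all leaves at depth $N$, whose vertices are the *terminals of level $j$*. Each nonleaf vertex $h$ carries its own copy $T_h$ of a $(j-1)$-tower and has one child for each cell of $T_h$. For a cell $t$ of $T_h$, put $h_{t,j}:=h$ and let $h'_{t,j}$ be the corresponding child. The cells of the $j$-tower are those of all copies $T_h$. Its terminals are those of level $j$ and those of all copies.

For a function $\varphi$ on the terminals of a $w$-tower and a cell $t$, define

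$$\partial_t\varphi:=\varphi(x'_t)+\varphi(x''_t)-2\varphi(x_t)+\sum_{j=1}^w\big(\varphi(h'_{t,j})-\varphi(h_{t,j})\big).$$

The number $n_j$ of cells of a $j$-tower satisfies $n_0+1=2^N$ and $n_j+1\le(n_{j-1}+1)^N$. Thus $n_w<2^{N^{w+1}}$.

**Lemma 4.** *Consider a $w$-tower and an integer $L\ge1$.*

(i) *If $|\varphi|\le M$, then some cell has $\partial_t\varphi\le(2w+4)M/N$.*

(ii) *For every set $K$ of fewer than $2^{L^{w+1}}$ cells, there is $\varphi$ with values in $[0,L]$ such that $\partial_t\varphi=1$ for $t\in K$ and $\partial_t\varphi=0$ for $t\notin K$.*

**Proof.** We prove both parts by induction on $w$.

(i) For $w=0$, walk down from the root, always moving to a child with the larger value. The step at $t$ changes $\varphi$ by at least $\partial_t\varphi/2$, and the total change is at most $2M$.

For $w\ge1$, choose in each $T_h$ a cell given by the induction hypothesis. Walk down the level-$w$ tree through the corresponding children. One of the $N$ steps changes $\varphi$ by at most $2M/N$, and its cell is as required.

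(ii) For $w=0$, give the root the value zero. Children inherit the value of their parent, with one exception: for $t\in K$, add one at a child whose subtree contains no more cells of $K$ than the other's. Each increment at least halves the number of cells of $K$ in the current subtree, and increments occur only while this number is positive. Since $|K|<2^L$, a downward path has at most $L$ increments.

For $w\ge1$, put $m:=2^{L^w}$, so that $|K|<m^L$. For a level-$w$ terminal $h$, let $n(h)$ count the cells of $K$ in the copies carried by $h$ and its descendants. Call a cell $t\in K$ of $T_h$ *heavy* if $n(h'_{t,w})>n(h)/m$, and *light* otherwise. Each $T_h$ has fewer than $m$ heavy cells. Apply the induction hypothesis in $T_h$ to this set.

Give the level-$w$ root the value zero. Put $\varphi(h'_{t,w}):=\varphi(h_{t,w})+1$ if $t$ is light, and $\varphi(h'_{t,w}):=\varphi(h_{t,w})$ for all other cells. The required equations hold. Each increment divides a positive value of $n$ by at least $m$, so again a downward path has at most $L$ increments. □

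### 3.3. The Lower Bound

The main step is to encode the equations $\partial_t\varphi=1$ in a multilinear polytope, spending only one unit of rank on each level of the tower.

**Proposition 2.** *Let $r\ge7$ and $L\ge1$, put $w:=r-4$ and $\delta:=1/(144r^2L)$, and fix a $w$-tower. There exist a β-acyclic hypergraph $G$ of rank $r$ with $O(r^2)$ nodes and edges per cell, distinct edges $e_t$ indexed by the cells, and a point $z^*$ with the following properties.*

(a) *For every $\varphi$ with values in $[0,L]$, some point of $\mathrm{MP}_G$ agrees with $z^*$ in all coordinates other than the edges $e_t$ with $\partial_t\varphi\ne1$.*

(b) *For every $\hat z\in\mathrm{MP}_G$, there is $\psi$ with $|\psi|\le4r$ and $\partial_t\psi\ge\delta-24r^2\|\hat z-z^*\|_\infty$ for all cells $t$.*

The proof is in Section 5.2.

**Proof of Theorem 2(ii).** Apply Proposition 2 with $L:=\lfloor\lambda\rfloor+1\le2\lambda$ and a tower with $N:=16r^2/\delta$. For fixed $r$, the number of cells is less than $2^{N^{r-3}}=k^{O(1)}$.

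Consider a $k$-sparse valid inequality, and let $K$ consist of the cells $t$ such that $z_{e_t}$ occurs in it. Then $|K|\le k<2^{L^{w+1}}$. By Lemma 4(ii) and property (a), some point of $\mathrm{MP}_G$ agrees with $z^*$ on the support of the inequality. Hence $z^*\in\mathrm{MP}^k_G$.

For any $\hat z\in\mathrm{MP}_G$, Lemma 4(i) and property (b) give

$$\delta-24r^2\|\hat z-z^*\|_\infty\le8r^2/N=\delta/2.$$

Therefore $\operatorname{dist}(\mathrm{MP}^k_G)\ge\delta/(48r^2)=1/(6912r^4L)\ge2^{-14}r^{-4}/\lambda$. Lemma 3 completes the proof. □

## 4. Connections with Treewidth

The intersection graph of a β-acyclic hypergraph of rank $r$ has treewidth $r-1$ [5, Lemma 9]. For fixed $r$, the instances of Theorem 2(ii) thus have exact extended formulations of linear size, such as the one in [6] or the complete edge relaxation [7]. Nevertheless, already at treewidth six, a gap of $\varepsilon$ in the original variables can require $2^{\Omega(\varepsilon^{-4})}$ nonzero coefficients. Dey et al. [9] showed earlier, for a different polytope, that sparse inequalities can be much stronger in an extended space.

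Our arguments have a graph-theoretic counterpart in the work of Dvořák and Sereni [11]. They show that a graph of bounded treewidth can be reduced to treedepth polynomial in $L$ by a random deletion that removes each vertex with probability at most $1/L$. They also give lower bounds from recursively nested trees. Our layering and our towers are in the same spirit. Theorem 2 additionally requires an embedding in a β-acyclic hypergraph and an argument that the sets of size $r-1$ need no layering. Together these determine the exponent $1/(r-3)$.

## 5. Technical Proofs

### 5.1. Proof of Proposition 1

Let $I$ consist of $\emptyset$, the singletons, and the members of $F$ contained in an edge of $E_\rho$. This is an ideal with no cut member. Call $z_S$ *auxiliary* if $S\in I\setminus E_\rho$ and $|S|\ge2$. Such sets have size at most $r-1$. By Lemma 2, it suffices to project the auxiliary variables out of the local inequalities of $I$.

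For a node $x$, let $B(x)$ be the largest set $D_j(x)$ with $j\le r-2$ and $D_j(x)+x\in I$. Every member of $I$ with largest node $x$ and size at most $r-1$ lies in $B(x)+x$. Define a rooted forest on $V$: if $|B(u)|\ge2$, the parent of $u$ is $\max B(u)$, and otherwise $u$ is a root. Then

$$B(u)\subseteq B(x)+x\quad\text{whenever $u$ is a child of $x$}. \tag{5}$$

**Claim 1.** Every path from a node to a root has at most $L^{r-3}$ nodes.

**Proof of Claim.** First let $S\subseteq P$ be members of $F$, where $|S|=j$ and $S$ is not the set of the $j$ smallest nodes of $P$. With $x:=\max S$, the member $\{v\in P:v\le x\}$ equals $D_l(x)+x$ for some $l\ge j$. Hence $\pi(S)\subseteq P$. Thus repeated application of $\pi$ leads from $S$ to the $j$ smallest nodes of $P$ through subsets of $P$.

For $j\ge2$, let $m_j$ be the largest length of a sequence $u_1,u_2,\dots$ in which $u_{i+1}$ is the parent of $u_i$ and all $|B(u_i)|\ge j$. In particular, $m_{r-1}=0$.

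Take such a sequence with $j\le r-2$, and let $R_i$ consist of the $j$ smallest nodes of $B(u_i)$. By (5) and the first paragraph, $R_{i+1}$ is reached from $R_i$ by zero or more applications of $\pi$ within $I$. The sets visited have consecutive depths and are not cut. So the $R_i$ take at most $L-1$ values, each on an interval of indices.

If $R_i=R_{i+1}$, then $|B(u_i)|>j$, because $u_{i+1}$ belongs to $B(u_i)$ but not to $R_{i+1}$. Each interval therefore has length at most $m_{j+1}+1$. Consequently $m_j+1\le L(m_{j+1}+1)$, and $m_2+1\le L^{r-3}$. □

The *top variable* of $u$ is $z_{B(u)+u}$, provided that $|B(u)|=r-2$ and this variable is auxiliary. We assign inequalities to nodes as follows.

- For $|S|\le r-1$, assign the local inequalities of $S$ to $\max S$.
- For $|S|=r$ and $i=1,2$, assign $z_{S^i}-z_S\ge0$ to $\max S^i$.
- For $|S|=r$, assign $\Delta_S\ge0$ to $\max S^0$.

The remaining inequalities contain no auxiliary variable. In the third case, put $x:=\max S^0$. Each of $S^1,S^2$ is either $B(x)+x$, or is $S^0+u$ for a child $u$ of $x$ with $B(u)=S^0$. We conclude:

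(∗) In an inequality assigned to $x$, the auxiliary variables are indexed by subsets of $B(x)+x$, except for at most two top variables of children of $x$. These exceptions have negative coefficients.

Let $\Sigma_x$ be the system assigned to $x$ and its descendants. By (5), (∗) and induction, each auxiliary $z_S$ in $\Sigma_x$ either has $\max S$ in the subtree of $x$ or satisfies $S\subseteq B(x)$. In particular, for distinct siblings $u$ and $u'$, no auxiliary variable with largest node in the subtree of $u$ occurs in $\Sigma_{u'}$. Likewise, the systems of distinct roots share no auxiliary variable.

Say that an inequality has *length* at most $W$ if it is a nonnegative combination of at most $W$ local inequalities. The *height* of $x$ is the number of nodes on a longest downward path from $x$.

**Claim 2.** Let $x$ have height $\ell$. Project out of $\Sigma_x$ all auxiliary variables whose largest node is a proper descendant of $x$. The projection is defined by inequalities of length at most $2^{(r-1)(\ell-1)}$.

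**Proof of Claim.** We use induction, the case $\ell=1$ being trivial. For each child $u$, first replace $\Sigma_u$ by its projection, which has lengths at most $W:=2^{(r-1)(\ell-2)}$.

Next eliminate the auxiliary variables with largest node $u$ and size at most $r-2$. There are at most $r-3$ of them, and they occur only in the system of $u$. Each Fourier–Motzkin step at most doubles lengths, so the lengths are now at most $2^{r-3}W$.

Finally eliminate the top variables of the children. By (∗), an inequality with a positive coefficient on the top variable of $u$ comes from the system of $u$. It contains no top variable of another child. Every resulting inequality therefore combines at most two inequalities from the children's systems and at most one inequality assigned to $x$. Its length is at most $2^{r-2}W+1\le2^{r-1}W$. □

At a root $x$, at most one auxiliary variable remains, because $|B(x)|\le1$. After eliminating it, Claims 1 and 2 bound all lengths by $2\cdot2^{(r-1)(L^{r-3}-1)}$. Local inequalities are 4-sparse and $8\le2^{r-1}$, which proves the proposition. □

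### 5.2. Proof of Proposition 2

We construct a hypergraph $H$ of rank $r-1=w+3$. The hypergraph $G$ is then obtained by adding one new node $o$ to every edge. The terminal values will be encoded in joint probabilities involving $o$ that are not coordinates of $\mathrm{MP}_G$.

#### 5.2.1. The Hypergraph

We use two gadgets. A *link* $(S;a,b)$ consists of two new nodes $s,s'$ and the three edges

$$S+a+s,\qquad S+a+s',\qquad S+a+b+s+s'.$$

Once $o$ is added, these edges form a kite. A *wire* of length $\ell$ over $S$, from $a$ to a node $u\in S$, consists of new nodes $d_1,\dots,d_\ell$, the links $(S;d_{m-1},d_m)$ for $1\le m\le\ell$ with $d_0:=a$, and the *end edge* $\{u,d_\ell\}$.

Put

$$\alpha_1=\alpha_w:=w+2,\qquad\alpha_j:=2w+2\ \ (1<j<w),\qquad\ell_0:=4,\qquad\ell_i:=3\ \ (1\le i\le w).$$

Every terminal is a node of $H$. Fix a cell $t$ and drop it from the notation. Write

$$A:=\{h_1,\dots,h_w\},\quad h:=h_w,\quad x_0:=x_t,\quad x_{w+1}:=x'_t,\quad\tau_0:=x''_t,\quad\tau_j:=h'_j\ \ (1\le j<w).$$

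Create new nodes $x_1,\dots,x_w$ and $\tau_w$, as well as $a_i,b_i$ for $0\le i\le w$ and $c_j$ for $1\le j\le w$. The cell receives the edge $\{\tau_w,h'_w\}$ and the edges

$$\begin{aligned}
f_i&:=A\cup\{x_i,a_i,x_{i+1}\}&&(0\le i\le w),\\
g_0&:=A\cup\{x_0,b_0,\tau_0\},\\
g_j&:=(A-h_1)\cup\{x_j,b_j,\tau_j,c_j\}&&(1\le j\le w).
\end{aligned}$$

It also receives the following gadgets:

- for $0\le i\le w$, the link $(\emptyset;a_i,x_i)$;
- for $0\le i\le w$, a wire of length $\ell_i$ over $\{h,x_i\}$ from $b_i$ to $x_i$;
- for $1\le j\le w$, a wire of length $\alpha_j$ over $\{\tau_j\}$ from $c_j$ to $\tau_j$.

Gadget edges have size at most $6\le w+3$, so $H$ has rank $w+3$. Since $\sum_j\alpha_j=2w^2$, each cell has $2w^2+4w+5$ links and $O(r^2)$ nodes and edges.

We call the level-0 terminals and the nodes $x_1,\dots,x_w$ *split nodes*. All cells using a given split node have the same $h_1,\dots,h_w$.

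**Claim 3.** The hypergraphs $H$ and $G$ are β-acyclic.

**Proof of Claim.** Order the cells recursively. In a 0-tower, parents precede children. In a $j$-tower, take the copies $T_h$ one after another, again with parents first. Process the cells in this order, and for each cell list:

1. those of $h_w,\dots,h_1,x_0$ that are not yet listed;
2. $x_1,\dots,x_{w+1},\tau_0,\dots,\tau_w,h'_w$;
3. the nodes $a_i$, then the $b_i$, then the $c_j$;
4. the nodes $d_1,d_2,\dots$ of each wire;
5. the nodes $s,s'$ of each link.

We check that this ordering is nested.

A link node $s$ or $s'$ lies in two nested edges. The traces at $d_m$ are $S+d_{m-1}+d_m$ and one of $S+d_m$ and $\{u,d_m\}$. The traces at $a_i$ are $\{a_i\}\subset\{a_i,x_i\}\subset f_i$. At each of $b_i$, $c_j$ and $\tau_w$, there is one trace from a $g$-edge. It contains the only other trace, which is $\{h,x_i,b_i\}$, $\{\tau_j,c_j\}$ and $\{\tau_w\}$, respectively.

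The traces at a split node $x$ are among

$$\{x\}\subset\{h,x\}\subset(A-h_1)+x\subset A+x,$$

together with at most one set of the form $A+x_i+x$.

Finally, let $v$ be a terminal of level $j\ge1$. The cells with $h_j=v$ share the set $U=\{h_{j+1},\dots,h_w\}$. Their only nodes listed before $v$ are those of $U$, and they give only the trace $U+v$. At most one cell has $h'_j=v$. If $j<w$, it gives the traces $\{v\}$ and $(A-h_1)+x_j+v\supseteq U+v$. If $j=w$, it gives $\{\tau_w,v\}$, and $U=\emptyset$.

Thus the ordering is nested for $H$. Placing $o$ first gives a nested ordering for $G$. □

#### 5.2.2. One Inequality for Each Cell

Given events $Z_v$, $v\in V(H)$, in a finite measure space, let $y(S)$ be the measure of $\bigcup_{v\in S}Z_v$. We call $y$ a *coverage function*. Put $y(a\mid S):=y(S+a)-y(S)$. This quantity is nonincreasing in $S$, which implies all the inequalities below. We write $hx_i$ for $\{h,x_i\}$.

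For each link $(S;a,b)$,

$$y(S+a+b+s+s')-y(S+a+s)-y(S+a+s')\le y(b\mid S)-y(a\mid S)-y(S). \tag{6}$$

For the end edge of each wire,

$$-y(\{u,d_\ell\})\le-y(d_\ell\mid S)-y(u). \tag{7}$$

For the other edges of the cell,

$$\begin{aligned}
y(f_i)&\le y(hx_i)+y(a_i)+y(x_{i+1}\mid h)+\textstyle\sum_{l=1}^{w-1}y(h_l),\\
y(g_0)&\le y(hx_0)+y(b_0\mid hx_0)+y(\tau_0\mid h)+\textstyle\sum_{l=1}^{w-1}y(h_l),\\
y(g_j)&\le y(hx_j)+y(b_j\mid hx_j)+y(\tau_j)+y(c_j\mid\tau_j)+\textstyle\sum_{l=2}^{w-1}y(h_l),\\
\alpha_w\,y(\{\tau_w,h'_w\})&\le\alpha_w\,y(\tau_w)+\alpha_w\,y(h'_w).
\end{aligned} \tag{8}$$

Add all the inequalities (6)–(8) of the cell, and call the left-hand side $\Lambda_t(y)$. It is a linear form in the values of $y$ on the edges of the cell. The coefficient of $y(f_0)$ is one, and the absolute values of all coefficients sum to $6w^2+17w+20\le6r^2$.

Along a wire, the right-hand sides telescope to $-y(a\mid S)-\ell\,y(S)-y(u)$. The link $(\emptyset;a_i,x_i)$ contributes $y(x_i)-y(a_i)$. The total right-hand side is therefore

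$$\sum_{i=0}^w(2-\ell_i)\,y(hx_i)+\sum_{i=1}^{w+1}y(x_i\mid h)+y(\tau_0\mid h)+\sum_{j=1}^{w-1}\alpha_j\big(y(h_j)-y(h'_j)\big)+\alpha_w\,y(h'_w).$$

Substitute $y(hx_i)=y(h)+y(x_i\mid h)$, and note that $\sum_i(2-\ell_i)=-\alpha_w$. The terms of $x_1,\dots,x_w$ cancel, and we obtain

$$\Lambda_t(y)\le\partial_t\psi,\qquad\text{where }\ \psi(v):=\begin{cases}y(v\mid h)&\text{on level }0,\\-\alpha_j\,y(v)&\text{on level }j,\ 1\le j<w,\\ \alpha_w\,y(v)&\text{on level }w.\end{cases} \tag{9}$$

The function $\psi$ does not depend on the cell, since a level-0 terminal determines $h$.

#### 5.2.3. Coverage Functions That Attain Equality

Greedy coloring along the nested ordering gives distinct colors within each edge of $H$, using at most $r-1$ colors. No edge contains two level-$w$ terminals, so we may recolor all of these with an $r$-th color. Partition $[0,1)$ into $r$ intervals of length $1/r$, one for each color.

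Take numbers $\xi_v$ for all nodes and $\zeta_x$ for the split nodes, each of absolute value at most $18rL=1/(8r\delta)$. Put

$$p_v:=\frac1{2r}+\delta\xi_v\in\Big[\frac3{8r},\frac5{8r}\Big],\qquad\omega_x:=\frac1{4r}+\delta\zeta_x\in\Big[\frac1{8r},\frac3{8r}\Big].$$

Let $Z_v$ be a subinterval of length $p_v$ of the interval of its color. For each split node $x$, enlarge $Z_x$ by a subinterval of $Z_h$ of length $\omega_x$. For a subset $S$ of an edge of a cell, we then have

$$y(S)=\begin{cases}\sum_{v\in S}p_v&\text{if $h\in S$ or $S$ has no split node},\\[2pt] \omega_x+\sum_{v\in S}p_v&\text{if $h\notin S$ and $x$ is its only split node}.\end{cases} \tag{10}$$

Every set in (6)–(8) is of one of these two kinds. Substituting (10) shows that all these inequalities hold with equality. Indeed, $\omega_{x_i}$ occurs only for the link $(\emptyset;a_i,x_i)$ and the end edge at $x_i$, and there it occurs equally on both sides. Hence (9) holds with equality.

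Let $y^0$ be the coverage function given by $\xi=0$ and $\zeta=0$. Its function $\psi$ is constant on each level, so $\Lambda_t(y^0)=0$.

**Claim 4.** For every $\varphi$ with values in $[0,L]$, there are $\xi$ and $\zeta$, of absolute value at most $18rL$, such that in every cell $t$

$$y(f_0)=y^0(f_0)+\delta\,\partial_t\varphi,\qquad y(e)=y^0(e)\ \text{ for all other edges $e$ of the cell}.$$

**Proof of Claim.** On the terminals, let $\xi$ equal $\varphi$ on level 0, $-\varphi/\alpha_j$ on level $j$ for $1\le j<w$, and $\varphi/\alpha_w$ on level $w$. Write $\xi(S):=\sum_{v\in S}\xi_v$. In each cell, define the remaining numbers in four steps.

1. Put $\xi_{\tau_w}:=-\xi_{h'_w}$, and $\xi_{c_j}:=-(\alpha_j+1)\xi_{\tau_j}$ for $1\le j\le w$.

2. For $j=w,\dots,1$, put
$$\xi_{x_j}:=\xi_{x_{j+1}}+\xi(A)+\xi(A-h_1)-3\xi_h-\alpha_j\xi_{\tau_j}.$$

3. For $0\le i\le w$, choose $\xi_{b_i}$ so that $\xi(g_i)=0$. Then put
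$$\xi_{a_i}:=-\xi_{b_i}-\ell_i(\xi_h+\xi_{x_i}),\qquad\zeta_{x_i}:=\xi_{a_i}-\xi_{x_i}.$$

4. In each wire over $S$, put $\xi_{d_m}:=\xi_{d_{m-1}}+\xi(S)$. In each link $(S;a,b)$, put $\xi_s=\xi_{s'}:=-\xi(S+a)$.

A split node is one of $x_0,\dots,x_w$ in at most one cell, so these definitions do not conflict. Put $\zeta=0$ on the remaining split nodes.

We compute the deviations $(y(e)-y^0(e))/\delta$ from (10).

- They vanish by construction on $\{\tau_w,h'_w\}$, on the edges $g_i$, and on the two small edges of each link.
- On the large edge of a link in a wire, the deviation is $\xi_b-\xi_a-\xi(S)=0$.
- On the large edge of $(\emptyset;a_i,x_i)$, it is $\xi_{x_i}+\zeta_{x_i}-\xi_{a_i}=0$.
- On the end edge at $x_i$, it is $\xi_{x_i}+\zeta_{x_i}+\xi_{b_i}+\ell_i(\xi_h+\xi_{x_i})=0$.
- On the end edge at $\tau_j$, it is $\xi_{\tau_j}+\xi_{c_j}+\alpha_j\xi_{\tau_j}=0$.
- For $j\ge1$, steps 1–3 give $\xi(f_j)+\xi(g_j)=0$, so the deviation on $f_j$ vanishes.

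Only $f_0$ remains. On each level, $\psi$ differs from $\delta\varphi$ by a constant. Equality in (9) thus gives

$$y(f_0)-y^0(f_0)=\Lambda_t(y)-\Lambda_t(y^0)=\delta\,\partial_t\varphi.$$

It remains to bound the numbers. Terminals of positive level have $|\xi|\le L/(w+2)$, and $\alpha_j|\xi_{\tau_j}|\le L$ for $1\le j\le w$. Each application of step 2 changes the value by at most $3L$, so $|\xi_{x_i}|\le(3w+1)L$. It follows that $|\xi_{b_i}|$ and $|\xi_h+\xi_{x_i}|$ are at most $3rL$.

Since $\ell_i\le4$, the nodes $a_i$, the nodes of their links, and the nodes of the wires from the $b_i$ have $|\xi|\le15rL$. Hence $|\zeta_{x_i}|\le18rL$. On the wires from the $c_j$ we have $|\xi|\le2L$. □

#### 5.2.4. The Point $z^*$

Let $y^*$ agree with $y^0$ on the edges of $H$, except that $y^*(f_0):=y^0(f_0)+\delta$ in every cell. Then $\Lambda_t(y^*)=\delta$ for all $t$. Let $e_t$ be the edge $f_0+o$ of cell $t$, and define

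$$z^*_v:=\tfrac12\quad(v\in V(G)),\qquad z^*_{e+o}:=\tfrac12\big(1-y^*(e)\big)\quad(e\in E(H)).$$

For (a), take the events $Z_v$ given by Claim 4. Draw $\theta$ uniformly from $[0,1)$, and independently set $o$ by a fair coin. If $o$ is one, set $v\in V(H)$ to zero exactly when $\theta\in Z_v$. If $o$ is zero, set $v$ to one exactly when $\theta\in Z_v$. The expectation of the resulting binary point lies in $\mathrm{MP}_G$. Its node coordinates equal $1/2$, and its edge coordinates equal $(1-y(e))/2$. Claim 4 now gives (a).

For (b), write $\hat z$ as the expectation of a random binary point of $\mathrm{MP}_G$. Restrict its distribution to the event that $o$ is one, and multiply this measure by two. Let $Z_v$ be the event that $v$ is zero. The resulting coverage function takes values in $[0,2]$, so the function $\psi$ in (9) satisfies $|\psi|\le2(2w+2)\le4r$.

For each edge $e$ of $H$,

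$$y(e)=2(\hat z_o-\hat z_{e+o}),\qquad y^*(e)=2(z^*_o-z^*_{e+o}),$$

and hence $|y(e)-y^*(e)|\le4\|\hat z-z^*\|_\infty$. By (9),

$$\partial_t\psi\ge\Lambda_t(y)\ge\delta-24r^2\|\hat z-z^*\|_\infty$$

for every cell $t$. □
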